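# Worst-case optimality of doubling for monotonizing linear programs with two nonzeroes per column

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hochbaum converts a linear program with $n$ rows, $m$ columns and at most two nonzeroes per column into a generalized flow problem with $2n$ nodes and $2m$ arcs. We compare this with all generalized flow formulations whose feasible region maps affinely onto the given one. For every $n\ge3$ there are programs, with bounded variables and arbitrarily large $m$, for which every such formulation has at least $2m$ arcs, and every one with fewer than $2n$ nodes has $2^{\Omega(m/n^2)}$ arcs. A single nonmonotone column can force the same conclusions with $2m-2$ and $2n-2$. The factor 2 in the number of arcs is also asymptotically necessary for bidirected flow and for fractional perfect matching on complete graphs.

*Keywords:* Generalized flow; Monotone columns; Extended formulations; Lower bounds

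## 1. Introduction

Let $A$ be an $n\times m$ matrix with no more than two nonzeroes in any column. The subject of this paper is the problem

$$\text{(LP2)}\qquad \min\{cx:\ Ax=b,\ \ell\le x\le u\}.$$

A vector is *monotone* if it has at most one positive and at most one negative entry. A matrix is monotone if all its columns are. For monotone $A$, LP2 is a generalized flow problem, with a node for each row and an arc for each column.

Hochbaum [7] makes any LP2 monotone by taking two copies of each row and each column. An original variable is recovered as the average of its two copies. She also observes that no copying is needed when $A$ has a *consistent bipartition*, that is, when multiplying some rows by $-1$ makes it monotone. For other matrices she proposes a heuristic that doubles only part of the problem. We ask how much can be saved by any method, including methods that introduce entirely new variables, gains and capacities.

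**Definition 1.** A *monotonization* of a polyhedron $P$ with $N$ rows and $M$ columns is a polyhedron

$$Q=\{y\in\mathbb R^M:\ Fy=d,\ \ell'\le y\le u'\}$$

together with an affine map $\pi$ such that $\pi(Q)=P$. Here $F$ is a real monotone $N\times M$ matrix, and the bounds may be infinite.

As in [7], bounds are not counted as rows, and other inequalities are written with slack columns. The definition covers every reduction whose constraints are independent of $c$, whose objective depends linearly on $c$, and which preserves the optimal value for all $c$. It does not cover approximate reductions, or those that choose the network after seeing $c$.

Our main result, Theorem 3.1, concerns the following programs. The rows are the vertices of a 2-connected graph. Each edge carries $K$ pairwise nonparallel columns, all monotone or all nonmonotone, together with their negatives. The right-hand side is zero and the variables lie in $[0,1]$. For $K\ge(4n)^9$ only two cases occur:

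- There is a consistent bipartition, and $n$ rows and $m$ columns suffice.
- Every monotonization has at least $2m$ columns, and every monotonization with fewer than $2n$ rows has more than $\exp(K/(32n))$ columns.

In the second case, not one column of the doubled program can be saved, and for fixed $n$ saving one row takes exponential size.

Section 2 extracts a labelled network from an arbitrary monotonization, and Section 3 proves the main result. Two applications follow:

1. A program with just one nonmonotone column can require $2m-2$ columns. This limits the bipartization heuristic (Section 4).
2. On complete graphs, bidirected flow and fractional perfect matching require $2m-O(n)$ columns, although all their entries are $0$ or $\pm1$. For bidirected flow with unit capacities, a monotonization with $M$ columns also requires $2n-O(\sqrt{n\log M})$ rows (Section 5).

### 1.1. Related results

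For matching problems, doubling goes back to Fulkerson, Hoffman and McAndrew [4], and it underlies Anstee's algorithm [1]. The doubled graph is the covering graph of a signed graph [11]. Hochbaum's general version is the step by which the strongly polynomial generalized flow algorithms of Végh [9] and of Dadush et al. [2] extend to LP2 feasibility and optimization, respectively. We know of no earlier lower bound on the cost of this step.

The closest work is that of Fiorini and Pashkovich [3]. They prove exponential lower bounds for representing polytopes by flows without gains or capacities, and they ask for lower bounds with capacities. Our Lemma 2.1 adapts two of their ideas: making the projection nonnegative, and attaching to each node the values of the original equations. The duality argument behind it is that of Yannakakis [10].

Lower bounds on extension complexity cannot give our results. The polyhedra considered here have at most $2m$ facets, and $m$ bounded variables already supply that many inequalities.

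## 2. The network of a monotonization

We write $A_f$ for column $f$ of $A$, $\mathbf e_i$ for the $i$th unit vector, and $C(A)=\{z\ge0: Az=0\}$.

**Definition 2.** A *network* for $A$ consists of three matrices:

- a matrix $\Pi$ whose columns, the *nodes*, are distinct vectors of length 1 in $\mathbb R^n$;
- a monotone matrix $B$ with one row per node, whose columns are the *arcs*;
- a nonnegative matrix $T$ with one nonzero column per arc.

We require that $\Pi B=AT$, and that every $z\in C(A)$ has a *lift*, meaning a vector $y\ge0$ with $By=0$ and $Ty=z$.

The *ends* of an arc $a$ are the nodes in the support of $B_a$. Its *label* is the support of $T_a$, which is a set of columns of $A$. A lift of $z$ uses only arcs whose labels lie in the support of $z$.

An arc with label $\{f\}$ is a *copy* of $f$. We scale copies so that $\Pi B_a=A_f$, and keep only one of any identical copies. Every copy has at least one end.

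Now fix a monotonization of a nonempty polyhedron $P$. After substituting out the variables that are constant on $Q$, we have $\ell'_a<u'_a$ for all $a$, and the affine hull of $Q$ is $\{y:Fy=d\}$.

Let $\varphi$ be an affine function whose minimum on $P$ is zero. By linear programming duality there are $\alpha_a,\beta_a\ge0$ such that

$$\varphi(\pi(y))=\sum_a\big(\alpha_a(y_a-\ell'_a)+\beta_a(u'_a-y_a)\big)\qquad\text{whenever } Fy=d, \tag{1}$$

where terms with infinite bounds are omitted. Fix one such expression for each $\varphi$. We say that $y_a$ *occurs* in $\varphi$ if one of its two slacks has a positive coefficient in (1). The two slacks cannot vanish simultaneously. Hence, among functions that have a common zero in $P$, the variable $y_a$ always occurs through the same single slack.

**Lemma 2.1.** *Let $z_f$, one for each column $f$ of $A$, be affine functions that are nonnegative on $P$ and have a common zero in $P$. Suppose the vectors $z(x)$, $x\in P$, generate the cone $C(A)$. Then $A$ has a network with at most $N$ nodes whose arcs correspond to distinct variables of $Q$. The label of arc $a$ is the set of $f$ such that $y_a$ occurs in $z_f$.*

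**Proof.** Let $y^0\in Q$ map to the common zero. If $y_a$ occurs in some $z_f$, the slack through which it occurs vanishes at $y^0$, and so equals $\pm(y_a-y_a^0)$. Take this slack as a new variable $w_a$. For every other $a$, write $y_a-y_a^0$ as the difference of two new variables.

The system $Fy=d$ becomes $B'w=0$ with $B'$ monotone. Identity (1) becomes $z(\pi(y))=Tw$ with $T\ge0$. Every point of $Q$ is represented by some $w\ge0$, so every vector of $C(A)$ has a lift.

The function $Az(\pi(y))$ vanishes on $Q$, and hence on its affine hull. Thus $AT$ vanishes on $\ker B'$, and $AT=\Pi'B'$ for some matrix $\Pi'$.

Delete the rows of $B'$ whose columns in $\Pi'$ are zero. Scale the other rows positively so that their columns in $\Pi'$ have length 1. Then replace each group of rows having the same column in $\Pi'$ by their sum. These operations preserve monotonicity, lifts and the product $\Pi'B'$. Call the resulting matrices $B$ and $\Pi$.

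If $T_a=0$, then $\Pi B_a=0$. Since $B_a$ is monotone and the nodes are distinct vectors of length 1, this forces $B_a=0$. Such arcs can be deleted. □

### 2.1. A reduction to copies

Call $A$ *paired* if its columns are partitioned into *pairs* $\{f,\bar f\}$ with $A_{\bar f}=-A_f$. For such a matrix let

$$P(A)=\{x:\ Ax=0,\ 0\le x\le1\}.$$

A set $S$ of columns is *clean* in a network if no label contained in $S$ meets two different pairs. Suppose the support of $z\in C(A)$ is clean and contains at most one column of each pair. Then any lift of $z$ uses only copies.

The next lemma shows that a monotonization with few rows must either be very large or work by copying outside a small set of columns. It is the only place where the upper bounds on $x$ are used.

**Lemma 2.2.** *Let $A$ be paired and $\tau>0$. Suppose $P(A)$ has a monotonization with $N$ rows and $M\le\exp(\tau/8)$ columns. Then there are a network for $A$ with at most $N$ nodes and a set $X$ of at most $N\tau$ pairs such that every set of at most $\tau/4$ columns avoiding $X$ is clean.*

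**Proof.** The *literals* of a pair are $x_f$, $x_{\bar f}$, $1-x_f$ and $1-x_{\bar f}$. Say that $y_a$ *involves* the pair if it occurs in one of them.

Every $0/1$ vector that is constant on each pair lies in $P(A)$. Therefore any two literals of different pairs have a common zero in $P(A)$. It follows that a variable involving at least two pairs occurs through the same slack in all literals in which it occurs. (To compare two literals of one pair, use a literal of another pair.)

For each pair, add the expressions (1) for its four literals, and record the coefficients of $y$ as a row of a matrix $R$. The four literals sum to the constant 2, so this row is orthogonal to $\ker F$. Hence $\operatorname{rank}R\le N$.

If $y_a$ involves at least two pairs, there is no cancellation in column $a$ of $R$. The support of that column is then exactly the set of pairs involved. Consider the columns of $R$ whose variables involve between 2 and $\tau$ pairs, and choose a basis from among them. Let $X$ be the union of the supports of the basis columns. Then $|X|\le N\tau$, and each variable involving between 2 and $\tau$ pairs involves only pairs of $X$.

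Next, independently for each pair and with equal probabilities, set

$$(z_f,z_{\bar f})=(x_f,x_{\bar f})\qquad\text{or}\qquad (z_f,z_{\bar f})=(1-x_{\bar f},\,1-x_f).$$

The map $x\mapsto z$ takes $P(A)$ onto itself, so Lemma 2.1 gives a network.

Suppose $y_a$ involves $k>\tau$ pairs. Each of them meets the label of $a$ independently, with probability at least $1/2$. By Hoeffding's inequality [8], the probability that at most $k/4$ of them do so is at most $\exp(-k/8)<1/M$. So for some outcome all such labels have more than $\tau/4$ columns. In that network, a label meeting two pairs either lies within the pairs of $X$ or has more than $\tau/4$ columns. □

## 3. Optimality of doubling

Let $G$ be a simple graph whose vertices are the $n$ rows. A paired matrix is *$K$-fold on $G$* if it consists of $K$ pairs for each edge $ij$, subject to the following conditions:

- the columns on $ij$ are nonzero exactly in rows $i$ and $j$;
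- columns from different pairs are not parallel;
- the columns on one edge are all monotone or all nonmonotone.

An example is given by the columns $\pm(\mathbf e_i+k\mathbf e_j)$, for $k=1,\dots,K$ and edges $ij$ with $i<j$.

A cycle of $G$ is *inconsistent* if an odd number of its edges carry nonmonotone columns. By Harary's theorem [6], a consistent bipartition exists if and only if no cycle is inconsistent.

If $G$ is 2-connected and has an inconsistent cycle $Z$, then every edge lies on an inconsistent cycle. Indeed, the ends of an edge outside $Z$ can be joined to $Z$ by two disjoint paths, and the two ways of closing the cycle along $Z$ have different parities.

The *plane* of an edge $ij$, and of its columns, is $\operatorname{span}(\mathbf e_i,\mathbf e_j)$. Nodes of the form $\pm\mathbf e_i$ are *axis nodes*. A node in the planes of two different edges is an axis node.

### 3.1. Terminals

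Let $y$ be a lift of $z$ that uses only copies. For each $f$ in the support of $z$, put

$$\partial_f=\sum_{a\text{ a copy of }f}y_aB_a .$$

Then $\Pi\partial_f=z_fA_f$ and $\sum_f\partial_f=0$. The nodes in the support of $\partial_f$ are the *terminals* of $f$. Every terminal of $f$ is also a terminal of some other column. If $f$ has a single copy, its terminals are the ends of that copy.

We need the following form of generalized flow decomposition (compare [5]).

**Lemma 3.1.** *The vector $\partial_f$ is a sum of monotone vectors, called pieces, no two of which have opposite signs at any node. Each piece is mapped by $\Pi$ to a positive multiple of $A_f$.*

**Proof.** Start with the vectors $y_aB_a$ for the copies with $y_a>0$, and treat the nodes in turn. Suppose $w$ and $w'$ have opposite signs at the current node $p$, with $\kappa=|w_p|/|w'_p|\le1$. Replace them by $w+\kappa w'$ and $(1-\kappa)w'$, omitting the latter if $\kappa=1$.

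Away from $p$, one of $w,w'$ has at most a single negative entry and the other at most a single positive entry. So $w+\kappa w'$ is monotone, and it vanishes at $p$. The number of vectors that are nonzero at $p$ decreases, so eventually their signs at $p$ agree. Later steps take nonnegative combinations and preserve this agreement. □

Let $H$ be a set of nodes. Call a column $f$, and its pair, *special for $H$* if $A_f\in\operatorname{span}(p,q)$ for some $p,q\in H$, possibly equal, whose span is not the plane of $f$. Such a span meets that plane in at most a line. Hence each edge has at most $|H|^2$ special pairs.

Every terminal of $f$ lies in the support of a piece. That support consists of at most two terminals, and their span contains $A_f$. This proves the following.

**Corollary 3.1.** *If all terminals of $f$ lie in $H$, and $f$ is not special for $H$, then all terminals of $f$ lie in the plane of $f$.*

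We now construct the vectors whose lifts will force doubling. Take an inconsistent cycle $Z$ and an edge $st$ of $Z$. Choose two pairs on $st$ and one pair on each other edge of $Z$.

The columns along the path $Z-st$ can be combined, with nonzero coefficients, so that they cancel in all inner rows. The result is nonzero exactly in rows $s$ and $t$. It is monotone precisely when the path has an even number of nonmonotone edges. Its type, monotone or nonmonotone, is therefore opposite to that of the columns on $st$. In particular it is parallel to neither chosen pair on $st$, and cancelling it takes a nonzero multiple of each.

Replacing $f$ by $\bar f$ wherever a coefficient is negative gives a vector $z\in C(A)$ with exactly one column from each chosen pair. We call it a *theta vector with double edge $st$*. By negating the whole combination if necessary, we can prescribe which column of one chosen pair is used.

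**Lemma 3.2.** *Suppose a lift of a theta vector with double edge $st$ uses only copies, and all its terminals are axis nodes. Then each of its two columns on $st$ has the four terminals $\pm\mathbf e_s,\pm\mathbf e_t$.*

**Proof.** Consider a column $g$ in the support, with $z_gA_g=\alpha\mathbf e_i+\beta\mathbf e_j$. A piece that maps to $\lambda z_gA_g$ has two entries of opposite signs. One has absolute value $\lambda|\alpha|$ and lies on axis $i$. The other has absolute value $\lambda|\beta|$ and lies on axis $j$.

Call the piece *forward* if its entry on axis $i$ is positive. Forward pieces use the nodes $\operatorname{sign}(\alpha)\mathbf e_i$ and $-\operatorname{sign}(\beta)\mathbf e_j$. The other pieces use the two opposite nodes. The weights $\lambda$ of all pieces sum to 1. Let $\theta_g\in[-1,1]$ be the total forward weight minus the remaining weight. If $|\theta_g|<1$, then $g$ has four terminals.

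The entries of $\partial_g$ on axis $i$ sum to $\theta_g|\alpha|$, and those on axis $j$ sum to $-\theta_g|\beta|$. On each axis, these sums add up to zero over all columns.

Orient the edge $st$ and the path $Z-st$ from $s$ to $t$, and take $i$ to be the first end of each edge. At an inner row of the path, the two incident contributions to $Az$ have equal absolute value. Hence all columns of the path have the same value of $\theta$.

Use indices 1 and 2 for the columns on $st$, and index 3 for the path. Let $(\alpha_k,\beta_k)$ be their contributions to rows $s$ and $t$. Then

$$\sum_k\alpha_k=\sum_k\beta_k=0,\qquad \sum_k\theta_k|\alpha_k|=\sum_k\theta_k|\beta_k|=0 .$$

Eliminating the terms with $k=2$ from each of these two systems gives

$$\begin{aligned}\alpha_1\beta_2-\alpha_2\beta_1&=-(\alpha_3\beta_2-\alpha_2\beta_3),\\ \theta_1\big(|\alpha_1\beta_2|-|\alpha_2\beta_1|\big)&=-\theta_3\big(|\alpha_3\beta_2|-|\alpha_2\beta_3|\big).\end{aligned}$$

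The products $\alpha_1\beta_1$ and $\alpha_2\beta_2$ have the same sign, and $\alpha_3\beta_3$ has the opposite sign. So $\alpha_1\beta_2$ and $\alpha_2\beta_1$ agree in sign, while $\alpha_3\beta_2$ and $\alpha_2\beta_3$ differ in sign. Taking absolute values and dividing, we get

$$|\theta_1|=|\theta_3|\,\frac{\big|\,|\alpha_3\beta_2|-|\alpha_2\beta_3|\,\big|}{|\alpha_3\beta_2|+|\alpha_2\beta_3|}<1 .$$

By symmetry $|\theta_2|<1$ as well. □

### 3.2. The lower bounds

**Theorem 3.1.** *Let $G$ be a 2-connected simple graph on $n\ge3$ vertices, and let $K\ge(4n)^9$. Let $A$ be a $K$-fold matrix on $G$, with $m$ columns, that has no consistent bipartition. Every monotonization of $P(A)$ with $N$ rows and $M$ columns satisfies:*

(a) $M\ge2m$;

(b) *if $N<2n$, then $M>\exp(K/(32n))$.*

**Proof of (a).** Suppose $M<2m$. Since $m<Kn^2$, we have $M<2Kn^2$. Take the network given by Lemma 2.1 for $z=x$.

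Let each arc divide one unit equally among the columns in its label. Some column $f$ receives less than 2. This column has at most one copy, and it belongs to fewer than $2(4n+1)\le9n$ labels of size at most $4n+1$. Let $st$ be its edge, and let $Z$ be an inconsistent cycle through $st$.

Put $D=K/(36n^2)$. Let $H$ consist of the nodes that are ends of at least $D$ arcs, together with the ends of the copy of $f$, if there is one. Then $|H|\le2M/D+2\le145n^4$.

Independently on each edge of $Z$, choose two distinct pairs uniformly at random, excluding the pair of $f$. Let $S$ consist of $f$ and the columns of the chosen pairs, so that $|S|\le4n+1$. A given pair is chosen with probability at most $3/K$, and two given pairs with probability at most $9/K^2$. Consider three events.

1. *A chosen pair is special for $H$.* The probability is at most $3n|H|^2/K\le63075\,n^9/K$.
2. *$S$ is not clean.* A label witnessing this contains either $f$ and a column of a chosen pair, or columns of two chosen pairs. The probability is at most $27n/K+9M/K^2\le27n^2/K$.
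3. *Copies of columns from two different chosen pairs have a common end outside $H$.* There are at most $MD$ ways to select two arcs with a common end outside $H$. The probability is at most $9MD/K^2<1/2$.

Since $K\ge262144\,n^9$, the three probabilities sum to less than 1. Fix a choice for which none of the events occurs.

Consider any $z\in C(A)$ whose support lies in $S$ and has at most one column per pair. Its lift uses only copies. Every terminal is shared by two columns, so it lies in $H$: this follows from the definition of $H$ if one of the two is $f$, and from the absence of event 3 otherwise. By Corollary 3.1, each column other than $f$ has all its terminals in its own plane. We apply this to three vectors, each with $f$ in its support.

First, $f$ and the two chosen pairs on $st$ give three pairwise nonparallel directions in one plane. Their linear dependence yields a vector $z$. Its lift shows that $f$ has a copy. The ends of this copy are terminals of the other two columns, so they lie in the plane of $st$.

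Second, take a theta vector on $Z$ whose double edge is not $st$. Each end of the copy of $f$ is a terminal of a column on another edge. It therefore lies in two planes and is an axis node.

Third, take a theta vector on $Z$ with double edge $st$, using $f$ and a chosen column $g$ on that edge. The terminals of the path columns lie in two planes, so they are axis nodes. The terminals of $f$ are axis nodes by the second step. Every terminal of $g$ is shared with one of these columns, so it too is an axis node. By Lemma 3.2, $f$ has four terminals. This is impossible for a column with one copy. □

**Proof of (b).** Put $\tau=K/(4n)$, and suppose that $N<2n$ and $M\le\exp(\tau/8)$. Take the network and the set $X$ from Lemma 2.2, so that $|X|<K/2$. Let $H$ be the set of all nodes. Every edge has at least $K/2-4n^2\ge2$ pairs that are neither in $X$ nor special for $H$.

For an arbitrary edge $st$, form a theta vector with double edge $st$ from such pairs. Its support has at most $n+1\le\tau/4$ columns and is therefore clean. By Corollary 3.1, every column has its terminals in its own plane. The terminals of the path columns are then axis nodes, and they include a node on axis $s$ and a node on axis $t$. Moreover, if every node in the plane of $st$ is an axis node, Lemma 3.2 shows that all four of $\pm\mathbf e_s,\pm\mathbf e_t$ are nodes.

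Thus every axis carries a node. Let $U$ be the set of rows whose axis carries only one. The plane of each edge meeting $U$ contains a node that is not an axis node, and different edges give different nodes. Since $G$ has minimum degree at least 2, at least $|U|$ edges meet $U$. Hence

$$N\ge(2n-|U|)+|U|=2n,$$

a contradiction. □

Hochbaum's transformation attains $N=2n$ and $M=2m$. Also, $P(A)$ has at most $3^m$ vertices, and writing its points as convex combinations of them is a monotonization with one row. The trade-off is therefore determined.

**Corollary 3.2.** *Under the hypotheses of Theorem 3.1, with $n$ fixed, the least number of columns in a monotonization of $P(A)$ with at most $N$ rows is exactly $2m$ for $N\ge2n$, and is $2^{\Theta(m)}$ for $1\le N\le2n-1$.*

When $G$ is a cycle, $m=2Kn$ and the bound in (b) is $\exp(m/(64n^2))$.

The theorem also applies to programs with nonnegative data, the class treated in [7, Section 5.2]. Take the columns $\pm(\mathbf e_i+k\mathbf e_j)$ on a nonbipartite 2-connected graph, and replace $x_f$ by $1-x_f$ for each negative column.

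The proof of (a) applies unchanged to the cone $C(A)$, so (a) holds without upper bounds. Part (b) needs them. The cone $C(A)$ has at most $m^{n+1}$ extreme rays, and these give a monotonization with no rows.

## 4. Application to the bipartization heuristic

A program that is almost monotone need not have a monotonization of almost the same size. Take rows $0,1,\dots,n$, with $n\ge3$ and right-hand side zero, and let $K\ge(4n)^9$. Use the monotone columns

$$\pm(\mathbf e_{i-1}-k\mathbf e_i),\qquad i=1,\dots,n,\quad k=1,\dots,K,$$

with variables in $[0,1]$. Add the one nonmonotone column $\mathbf e_0+\mathbf e_n$, with a variable $\xi\in[-K,K]$. The program has $n'=n+1$ rows and $m'=2Kn+1$ columns.

**Corollary 4.1.** *Every monotonization of this program has at least $2m'-2$ columns. If it has fewer than $2n'-2$ rows, it has more than $\exp(K/(32n))$ columns.*

**Proof.** Row 0 determines $\xi$ and implies its bounds. Subtract row 0 from row $n$, and then discard row 0 and $\xi$. The columns with $i=1$ become $\mp(\mathbf e_n+k\mathbf e_1)$. The feasible region is thus affinely isomorphic to $P(A)$, where $A$ is $K$-fold on a cycle with exactly one nonmonotone edge. Apply Theorem 3.1. □

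The heuristic of [7, Section 2.1] assigns some of the rows consistently and doubles the remaining columns. It does save on connected components that are consistent as a whole. In the example, however, rows $1,\dots,n$ form a maximal consistent set, and only $2K+1$ columns meet the remaining row. By Corollary 4.1, no procedure that doubles only those columns can produce a monotonization.

## 5. Application to bidirected flow and $w$-matching

The matrices of Theorem 3.1 have many different gains. We now treat entries $0,\pm1$, while still allowing arbitrary gains in the monotonization.

For $n\ge4$, let $A=D_n$ be the paired matrix of all $m=2n(n-1)$ columns $\pm\mathbf e_i\pm\mathbf e_j$ with $i<j$. Then $P(D_n)$ is the polytope of unit-capacity circulations in the complete bidirected graph.

In this section $\alpha,\beta,\gamma,\delta$ denote signed unit vectors on four different rows. A *square* is a set of columns

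$$\{\alpha+\beta,\ -\beta-\gamma,\ \gamma+\delta,\ -\delta-\alpha\}.$$

The vectors of $C(D_n)$ supported on a square are the nonnegative multiples of its indicator vector. Each column lies in $4(n-2)(n-3)$ squares, and two distinct columns lie together in at most $2(n-3)$.

Two columns $A_f=\alpha+\beta$ and $A_g=\gamma+\delta$ on disjoint rows lie in exactly two squares, $S_+$ and $S_-$. These are orthogonal to $(\alpha-\beta)+(\gamma-\delta)$ and to $(\alpha-\beta)-(\gamma-\delta)$, respectively. Consequently

$$\operatorname{span}S_+\cap\operatorname{span}S_-=\operatorname{span}(A_f,A_g). \tag{2}$$

**Lemma 5.1.** *In a network for $D_n$, let $\Delta$ be the number of squares that are not clean, and let $H$ be any set of nodes. At most $29|H|+20n+4\sqrt\Delta$ columns have exactly one copy and have all ends of that copy in $H$.*

**Proof.** Consider only these columns, and speak of the ends of a copy as the ends of its column. We first show that if two of them, $f$ and $g$, lie in a clean square $S$, then every end $p$ of $f$ and every end $q$ of $g$ satisfy

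$$p-\lambda q\in\operatorname{span}S\qquad\text{for some }\lambda>0. \tag{3}$$

Condition (3) defines an equivalence relation on all nodes. By monotonicity, the ends of any copy of a column of $S$ are equivalent. A lift of the indicator vector of $S$ therefore splits by equivalence classes into vectors $y'\ge0$ with $By'=0$. Each $Ty'$ lies in $C(D_n)$, so it is a multiple of the indicator vector. One of these multiples is nonzero, and the corresponding $y'$ uses the copies of both $f$ and $g$. This proves (3).

At most $2|H|$ columns are parallel to one of their ends. Of the others, let $s_1$ have all their ends in their own plane, and let $s_2$ be the number remaining.

Take $f,g$ of the first kind on disjoint rows, with ends $p,q$. If both $S_+$ and $S_-$ were clean, (3) would give

$$(\alpha-\beta)\cdot p=\lambda_+(\gamma-\delta)\cdot q=-\lambda_-(\gamma-\delta)\cdot q,\qquad\lambda_+,\lambda_->0 .$$

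This is impossible, because the left side is nonzero. Fewer than $8n$ columns share a row with $f$, and a square contains four ordered couples of columns on disjoint rows. Hence $s_1(s_1-8n)\le4\Delta$, and $s_1\le8n+2\sqrt\Delta$.

Now fix $g$ of the second kind, with an end $q$ that is nonzero in a row $i$ outside the rows of $g$. Put $W=\operatorname{span}(q,A_g)$. All but at most $12n$ columns $f$ avoid row $i$ and the rows of $g$. Suppose such an $f$ is also of the second kind, and both squares through $f$ and $g$ are clean.

For each end $p$ of $f$, row $i$ forces the multipliers in (3) for $S_+$ and $S_-$ to agree. By (2), $p\in W+\mathbb RA_f$. If some end $p$ of $f$ is outside $W$, then $A_f\in W+\mathbb Rp$. Otherwise $A_f\in W$, since $A_f$ is a combination of its ends. In both cases $A_f\in W+\mathbb Rp$ for some $p\in H$.

A subspace of dimension at most 3 contains at most 27 vectors with entries $0,\pm1$. So there are at most $27|H|$ such columns $f$. Hence $s_2(s_2-12n-27|H|)\le4\Delta$, and $s_2\le12n+27|H|+2\sqrt\Delta$. Adding the three bounds proves the lemma. □

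**Theorem 5.1.** *Let $n\ge4$.*

(a) *Every monotonization of $P(D_n)$, and every monotonization of the fractional perfect matching polytope of the complete graph on $2n$ vertices, has at least $4n^2-O(n)$ columns.*

(b) *Every monotonization of $P(D_n)$ with $M$ columns has at least $2n-O(\sqrt{n\log M})$ rows.*

**Proof.** (a) In both cases Lemma 2.1 gives a network for $D_n$. For $P(D_n)$, take $z=x$.

The fractional perfect matching polytope consists of the nonnegative edge weights $x$ that sum to 1 at each vertex. Name the $2n$ vertices $\pm\mathbf e_i$. Identify each edge $\{\alpha,\beta\}$ outside the matching $\{\{\mathbf e_i,-\mathbf e_i\}\}_i$ with the column $\alpha+\beta$. Let $z$ be the restriction of $x$ to these edges, so that $z$ vanishes at the matching. Subtracting the equations at $\mathbf e_i$ and $-\mathbf e_i$ gives $D_nz=0$. Conversely, every sufficiently small $z\in C(D_n)$ extends to a fractional perfect matching. So Lemma 2.1 applies.

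We may assume that the network has at most $4n^2$ arcs. Let $\mu$ be the number of arcs that are not copies. Then $\Delta\le2n\mu=O(n^3)$. Let $H$ be the set of nodes that are ends of at least $n-2$ arcs, so that $|H|=O(n)$.

A column with no copy lies in no clean square. Suppose next that $f$ has a single copy, with an end $p\notin H$. Each clean square through $f$ contains another column with a copy ending at $p$. So at most $2(n-2)(n-3)$ squares through $f$ are clean, which is at most half of them. There are therefore $O(\Delta/n^2)=O(n)$ columns of these two sorts.

By Lemma 5.1, all but $O(n)+4\sqrt{2n\mu}$ columns have at least two copies. Since $8\sqrt{2n\mu}\le\mu+32n$, the number of arcs is at least

$$2m-O(n)-8\sqrt{2n\mu}+\mu\ \ge\ 2m-O(n)=4n^2-O(n).$$

(b) Assume $N\le2n$, and apply Lemma 2.2 with $\tau=\max\{16,\,8\ln M\}$. Every square that is not clean meets $X$, so $\Delta=O(n^3\tau)$. The number of columns with no copy is $O(\Delta/n^2)$. This is $O(\sqrt\Delta)$, because there are only $O(n^4)$ squares. By Lemma 5.1, with $H$ the set of all nodes, all but $O(n^{3/2}\sqrt\tau)$ columns have at least two copies.

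Call a column *exceptional* if some node with at most four nonzeroes is nonzero in both of its rows. There are at most $24N$ exceptional columns. Any other column $f$ is parallel to no node. Each copy of $f$ thus has two linearly independent ends, which we order as $(p,q)$ so that $A_f$ lies in the open cone generated by $p$ and $-q$. Distinct copies of $f$ have distinct couples $(p,q)$.

We claim that distinct nonexceptional columns $f,g$ cannot have copies with the same couple $(p,q)$. Otherwise $A_f$ and $A_g$ are not opposite, and so they are linearly independent. Each of $p$ and $q$ is then a combination of $A_f$ and $A_g$ with both coefficients nonzero. It has at most four nonzeroes, so it vanishes in a row of $f$, and that row must also be a row of $g$.

If $f$ and $g$ share exactly one row, then $p$ and $q$ both vanish there, and so does $A_f$, which is impossible. If they share both rows, then $p$ and $q$ are axis nodes. The cone is then an open quadrant, which contains only one column. This proves the claim.

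Counting couples gives $N^2\ge4n^2-O(n^{3/2}\sqrt\tau)$. Hence $N\ge2n-O(\sqrt{n\log M})$. □

Doubling uses $4n^2-4n$ columns for $P(D_n)$ and $4n^2-2n$ for the matching polytope, so (a) is tight up to the linear term. By (b), for fixed $\varepsilon>0$, a monotonization of $P(D_n)$ with at most $(2-\varepsilon)n$ rows has $2^{\Omega(n)}$ columns.

Finally, a monotonization of a polytope restricts to one of any face by fixing variables at their bounds. The fractional perfect matching polytope is a face of the linear relaxation of $w$-matching with $w\equiv1$, so the bound in (a) holds for that relaxation too. On complete graphs of even order with unit weights, the transportation problem used in [1,4,7] thus has asymptotically the fewest arcs among all monotonizations of the relaxation.
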